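# Provable Learning of Factorial Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial hidden Markov model explains a time series in $\mathbb R^d$ as the sum of the outputs of $k$ independent Markov chains, plus Gaussian noise. With $s$ states per chain it has $s^k$ hidden states, and both exact EM and spectral algorithms for hidden Markov models pay for all of them.

We learn the model from one trajectory in time $(kd)^{O(1+\log k/\log d)}$, which is polynomial whenever $k\le\mathrm{poly}(d)$. The emission vectors are arbitrary up to a small random perturbation, $s$ may be as large as $d^{0.99}$, and the transition matrices need no rank condition. We also prove that $k^{\Omega(\log k/\log d)}$ observations are necessary, so the exponent is optimal up to a constant. The algorithm extends to a nonlinear model in which the chains combine by a maximum.

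The logarithm of the moment generating function is a sum over chains, but its Taylor coefficients can be split among the chains only at high orders. Our main tool is a differential equation that recovers the missing low orders from the high ones by linear algebra.

## 1 Introduction

Many time series are produced by several unrelated causes acting at once. An electricity meter adds the loads of many appliances, and a microphone records many speakers. An ordinary hidden Markov model (HMM) describes such data wastefully, since its state must list the condition of every cause.

The *factorial HMM* of Ghahramani and Jordan [GJ97] gives each cause its own chain. There are $k$ independent chains $S_1(t),\dots,S_k(t)$ on $\{1,\dots,s\}$, where $s\ge2$. Chain $\ell$ has transition matrix $P_\ell$, stationary distribution $\pi_\ell$, and emission vectors $w_{\ell1},\dots,w_{\ell s}\in\mathbb R^d$. We observe only

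$$Y_t=b+\sum_{\ell=1}^k w_{\ell,S_\ell(t)}+\xi_t, \tag{1.1}$$

where the $\xi_t$ are independent $N(0,\Sigma)$ vectors and $\Sigma\succeq0$ is unknown. A constant can be moved from any chain into $b$, so we normalize $\sum_i\pi_{\ell i}w_{\ell i}=0$. The model is a standard tool for energy disaggregation [KJ12].

Can the parameters be learned in time polynomial in the number of chains? The exact E-step of EM takes time exponential in $k$, which led [GJ97] to variational and sampling methods without recovery guarantees. Spectral algorithms [MR05, HKZ12, BCPV19] are polynomial in the number of hidden states, here $s^k$. The method of Subakan et al. [STSS15] works from the $s^k$ possible output means.

Two special cases reduce to source separation. If the chains occupy linearly independent subspaces, which forces $k(s-1)\le d$, the problem is independent subspace analysis [Car98]. If $s=2$, each chain occupies a line, and overcomplete independent component analysis (ICA) finds the emission directions for $k=\mathrm{poly}(d)$ [GVX14, BCMV14]. For $s\ge3$ we know of no comparable guarantee.

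**Our results and approach.** We work in the smoothed setting. An adversary chooses the model, and each emission vector then receives an independent Gaussian perturbation of inverse polynomial size. Norms, mixing times and inverse stationary probabilities are assumed polynomially bounded.

**Theorem 1.1 (Informally stated).** *Let $s\le d^{0.99}$ and $d\ge\mathrm{polylog}(k)$. A smoothed factorial HMM can be learned to error $\varepsilon$ from one trajectory, with time and length $(kd)^{O(1+\log k/\log d)}\cdot\tilde O(\varepsilon^{-2})$. For $d\le k^{0.01}$, every estimator needs $k^{\Omega(\log k/\log d)}$ observations, already when $s=2$.*

Thus this class is learnable in polynomial time exactly when $k$ is polynomial in $d$. The lower bound applies to overcomplete ICA as well. For that problem, Anderson et al. [ABG+14] proved an exponential lower bound in fixed dimension.

## 2 Preliminaries and overview

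Put $n=s-1$. Let $D_\ell\in\mathbb R^{d\times n}$ have columns $w_{\ell i}-w_{\ell s}$, and let $V_\ell$ be its column space. By our normalization, $V_\ell$ contains every $w_{\ell i}$. We write $\mathrm{Sym}^m(V)$ for the span of $\{v^{\otimes m}:v\in V\}$. Tensors carry the Frobenius norm, and logarithms are natural.

Fix an integer $r\ge2$ and $\eta\in(0,1/2]$. The analysis uses three conditions.

1. **Regularity.** Every $\pi_{\ell i}\ge\eta$. The mixing time of each chain (to total variation $1/4$) and the norms of $b$, $\Sigma$ and all $w_{\ell i}$ are at most $1/\eta$.
2. **Affinely independent states.** Each $D_\ell$ has $n$ singular values that are at least $\eta$. In particular $n\le d$.
3. **Independence at order $r$.** For all $t_\ell\in V_\ell^{\otimes r}$, we have $\|\sum_\ell t_\ell\|\ge\eta^r(\sum_\ell\|t_\ell\|^2)^{1/2}$.

Applying Condition 3 slice by slice gives the same inequality for $t_\ell\in V_\ell^{\otimes m}$, for every $m\ge r$. The three conditions are assumed throughout Sections 2, 4 and 5.

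Let $\Lambda=(rkd/\eta)^r$. **We write $A\lesssim B$ if $A\le\Lambda^CB$ for an absolute constant $C$.** For a power series $f$, let $[f]_j$ be its homogeneous part of degree $j$. Let $\|f\|_{[a,b]}$ be the Euclidean norm of its coefficients of degrees $a$ through $b$.

We only handle degrees $O(r)$ in at most $d$ variables. The usual norms of coefficient vectors and of symmetric coefficient tensors then agree up to $\Lambda^{O(1)}$. The same factor bounds the effect of truncated multiplication, of $O(r)$ differentiations, and of linear substitutions of norm $(d/\eta)^{O(1)}$.

### 2.1 The algorithm in outline

For the stationary process, define the cumulant tensors

$$\kappa_m=\nabla_\theta^m\log\mathbb E\,e^{\theta\cdot Y_0}\Big|_{\theta=0},\qquad \tau_m=\nabla_\theta^m\nabla_{\theta'}\log\mathbb E\,e^{\theta\cdot Y_0+\theta'\cdot Y_1}\Big|_{\theta=\theta'=0}.$$

For one chain, put $\psi_\ell(\theta)=\log\sum_i\pi_{\ell i}e^{\theta\cdot w_{\ell i}}$ and $\kappa_{\ell,m}=\nabla^m\psi_\ell(0)\in\mathrm{Sym}^m(V_\ell)$. The logarithm turns the product over chains into a sum, as verified in Appendix A.

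**Proposition 2.1.** *There is a linear map $A_\ell$ on $V_\ell$ with $A_\ell w_{\ell i}=\sum_jP_\ell(i,j)w_{\ell j}$ for all $i$. For $m\ge3$,*

$$\kappa_m=\sum_\ell\kappa_{\ell,m},\qquad \tau_m=\sum_\ell(I^{\otimes m}\otimes A_\ell)\,\kappa_{\ell,m+1}.$$

Three difficulties stand between this identity and an algorithm.

*Difficulty 1:* The tensor $\kappa_{\ell,m}$ equals $\sum_i\pi_{\ell i}w_{\ell i}^{\otimes m}$ plus products of lower moments. Treating these products as noise leaves a bias that no amount of data removes. They can even cancel the first term completely. We keep them, and show that a window of consecutive cumulants determines the space

$$\mathcal V_m=\bigoplus_\ell\mathrm{Sym}^m(V_\ell),\qquad m\in\{r,r+1\}.$$

*Difficulty 2:* We obtain $\mathcal V_m$ without its decomposition into summands. To split it, we use the vector space decomposition method of Garg, Kayal and Saha [GKS20]. Chandra et al. [CGK+24] made this method robust and applied it to such spaces for subspace clustering. Section 4 gives a short proof of the version we need.

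*Difficulty 3:* Splitting isolates $\kappa_{\ell,m}$ only for large $m$. When $k\gg d^3$, for example, the spaces $\mathrm{Sym}^3(V_\ell)$ are far from independent. Without its low cumulants we cannot compute the moments of a chain, so the usual tensor methods for mixtures do not apply. Section 5 reconstructs the low cumulants.

### 2.2 Two facts about a single chain

Drop the index $\ell$ and use the coordinates $x=D^\top\theta\in\mathbb R^n$. Then $\psi(\theta)=\theta\cdot w_s+L(x)$, where

$$G(x)=\pi_s+\sum_{i\le n}\pi_ie^{x_i},\qquad L=\log G,\qquad p_i=\partial_iL=\frac{\pi_ie^{x_i}}{G}.$$

Set $p_s=1-\sum_{i\le n}p_i$. The first fact limits cancellation among cumulants and handles Difficulty 1.

**Lemma 2.2.** *If $h$ is a homogeneous polynomial of degree $m$, with $1\le m\le2r+1$, then $\|h(\partial)L\|_{[0,m]}\gtrsim\|h\|$.*

The second fact handles Difficulty 3.

**Lemma 2.3.** *If $c_1,\dots,c_n$ are polynomials in $x$ of degree less than $r$, then*

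$$\Big\|\sum_{i\le n}c_ip_i\Big\|_{[2r,4r-1]}\gtrsim\max_i\|c_i\|.$$

In both lemmas the range of degrees is independent of $s$. This keeps $s$ out of the exponent of the running time. The proofs are in Sections 4 and 5.

## 3 Main Algorithm and Results

We state the algorithm in terms of exact quantities. It is run on estimates, with column spaces and kernels replaced by singular subspaces of the correct dimension, and linear systems solved by least squares. The dimension of $\mathcal V_m$ is $k\binom{n+m-1}{m}$. Running time counts arithmetic operations.

> **Algorithm 1: Learning a factorial HMM from its cumulants**
>
> **Inputs:** one trajectory, and $k,s,r,\eta,\varepsilon$.
>
> **Outputs:** estimates of $w_{\ell i},\pi_\ell,P_\ell,b,\Sigma$.
>
> 1. Estimate the joint cumulants of $(Y_0,Y_1)$ of order at most $4r+2$.
> 2. For $m\in\{r,r+1\}$, form $M_m$ by placing side by side the $d^m\times d^j$ flattenings of $\kappa_{m+j}$, for $r\le j\le3r+1$. Compute the orthogonal projector $\Pi_m$ onto its column space.
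> 3. Project a standard Gaussian matrix onto the kernel of the map (4.1). Compute the spectral projectors $E_1,\dots,E_k$ of the result for its nonzero eigenvalues. Use them to find each $V_\ell$ and to split the high cumulants.
> 4. For each chain, solve the linear system (5.2).
> 5. For each chain, obtain $w_{\ell i}$ and $\pi_\ell$ by diagonalizing (5.3). Obtain $P_\ell$ from (5.4).
> 6. Return these, together with $b=\kappa_1$ and $\Sigma=\kappa_2-\sum_{\ell,i}\pi_{\ell i}w_{\ell i}w_{\ell i}^\top$.

We say that the output has *error $\varepsilon$* if, after relabeling chains and states, every entry is within $\varepsilon$ of the truth. We take $\varepsilon\le1/2$.

An *$\eta$-smoothed model* starts from any model satisfying Condition 1. An independent $N(0,\eta^2I)$ vector is added to each $w_{\ell i}$, and the result is normalized as in Section 1.

**Theorem 3.1 (Main theorem, smoothed emissions).** *Fix $c\in(0,1)$. Let $d$ be sufficiently large, $s\le d^{1-c}$ and $\log k\le d^{c/4}$. For an $\eta$-smoothed model, Algorithm 1 with suitable inputs has error $\varepsilon$ with probability at least $0.9$. Its time and trajectory length are*

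$$(kd/\eta)^{O_c(1+\log k/\log d)}\;\varepsilon^{-2}\log(1/\varepsilon).$$

The perturbation serves only to establish Conditions 2 and 3.

**Theorem 3.2 (Main theorem, deterministic emissions).** *Under Conditions 1–3, Algorithm 1 has error $\varepsilon$ with probability at least $0.95$, from any initial state. Its time and trajectory length are $\Lambda^{O(1)}\varepsilon^{-2}\log(1/\varepsilon)$.*

For example, suppose that unit vectors from different spaces $V_\ell$ have inner product at most $\vartheta<1$. Then $\|\sum t_\ell\|^2\ge(1-k\vartheta^r)\sum\|t_\ell\|^2$, so Condition 3 holds once $\vartheta^r\le1/(2k)$. The running time is polynomial for $\vartheta=k^{-\Omega(1)}$ and quasi-polynomial for constant $\vartheta$.

In audio separation, chains are often combined by a maximum of log-spectra [VM90, Row00]. We can handle the version with Gumbel noise. Let the $w_{\ell i}$ be unnormalized vectors with positive entries, and suppose we observe

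$$Y_t(j)=\max_\ell\big(\log w_{\ell,S_\ell(t)}(j)+g_{t\ell j}\big),\qquad j=1,\dots,d, \tag{3.1}$$

where the $g_{t\ell j}$ are independent standard Gumbel variables. The law of $Y$ depends only on that of $Z_t=\sum_\ell w_{\ell,S_\ell(t)}$, which is an instance of (1.1) with $\Sigma=0$.

**Theorem 3.3 (Factorial-max models).** *If the normalized parameters of $Z$ satisfy Conditions 1–3, they can be learned from (3.1) to error $\varepsilon$ with probability at least $0.95$. The time and trajectory length are $(\Lambda/\varepsilon)^{O(1)}$.*

Finally, the exponent in Theorem 3.1 is optimal, even with very little noise.

**Theorem 3.4 (Lower bound).** *Let $\log k\le d\le k^{1/100}$ and $\Sigma=\sigma^2I$, with $\sigma\ge e^{-\sqrt k}$. Let $s=2$, let all transition probabilities be $1/2$, and let chain $\ell$ emit $\pm v_\ell$, where the $v_\ell$ are independent $N(0,I_d)$ vectors. Consider any estimator that sees at most $k^{\log k/(200\log d)}$ observations and outputs $k$ vectors. As $k\to\infty$, the probability that every $v_\ell$ is within $0.1\sqrt d$ of an output vector, up to sign, tends to zero.*

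Up to scaling and an independent offset, this is the smoothed model obtained from all-zero emission vectors.

Section 4 analyzes Steps 2 and 3, and Section 5 analyzes Steps 4 and 5. The appendices verify the conditions for smoothed models, bound the sampling error, and complete the proofs of the four theorems.

## 4 Finding the Subspaces of the Chains

### 4.1 The span of the cumulants

*Proof of Lemma 2.2.* We have $\partial_ap_i=\delta_{ai}p_i-p_ap_i$. Suppose $\Phi$ is a polynomial in $p=(p_1,\dots,p_n)$ of degree $j$, with top homogeneous part $\Phi_j$. By the chain rule and Euler's identity, $\partial_a(\Phi(p))$ is a polynomial in $p$ with top part $-jp_a\Phi_j$. Induction from $\partial_aL=p_a$ gives $h(\partial)L=\Phi(p)$, where $\Phi$ has top part

$$(-1)^{m-1}(m-1)!\,h(p).$$

Substitute $p_i=\pi_i+y_i$, which does not change the top part. The map $x\mapsto y$ has the inverse

$$x_i(y)=\log(1+y_i/\pi_i)-\log\Big(1-\sum_jy_j/\pi_s\Big).$$

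Let $f$ be the Taylor polynomial of $h(\partial)L$ of degree $m$. Since $x(0)=0$, the degree-$m$ part of $f(x(y))$ is $(-1)^{m-1}(m-1)!\,h(y)$.

On the complex polydisc $|y_i|\le\eta/(2n)$ we have $|x_i|\le2$, so $|f(x(y))|\lesssim\|f\|$. Cauchy's estimate bounds each degree-$m$ coefficient by $(2n/\eta)^m$ times this quantity. Hence $\|h\|\lesssim\|f\|$. ∎

**Lemma 4.1.** *For $m\in\{r,r+1\}$, the column space of $M_m$ is $\mathcal V_m$. Its least nonzero singular value is $\gtrsim1$.*

*Proof.* The columns lie in $\mathcal V_m$ by Proposition 2.1. It remains to show $\|M_m^\top h\|\gtrsim\|h\|$ for $h\in\mathcal V_m$.

Write $h=\sum t_\ell$ with $t_\ell\in\mathrm{Sym}^m(V_\ell)$. Then $\|h\|^2=\sum\langle h,t_\ell\rangle$, and Condition 3 gives $\|t_\ell\|\lesssim\|h\|$. So for some $\ell$, the orthogonal projection of $h$ onto $\mathrm{Sym}^m(V_\ell)$ has norm $\gtrsim\|h\|$. By Condition 2, the polynomial $h_\ell(y)=\langle h,(D_\ell y)^{\otimes m}\rangle$ satisfies $\|h_\ell\|\gtrsim\|h\|$.

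The $j$-th block of $M_m^\top h$ is $\sum_{\ell'}\kappa_{\ell',m+j}(h,\cdot)$. Its summands lie in the spaces $V_{\ell'}^{\otimes j}$, and the $\ell$-th is

$$D_\ell^{\otimes j}\,\nabla^j\big(h_\ell(\partial)L_\ell\big)(0).$$

Since $j\ge r$, Conditions 2 and 3 give

$$\|M_m^\top h\|\gtrsim\|h_\ell(\partial)L_\ell\|_{[r,3r+1]}\gtrsim\|\partial_1^r\,h_\ell(\partial)L_\ell\|_{[0,2r+1]}.$$

Lemma 2.2, applied to $y_1^rh_\ell(y)$, shows that the right side is $\gtrsim\|h_\ell\|$. ∎

### 4.2 Splitting the span

Let $E_\ell$ be the $d^r\times d^r$ matrix that is the identity on $\mathrm{Sym}^r(V_\ell)$ and vanishes on the other summands and on $\mathcal V_r^\perp$. Then $\sum_\ell E_\ell=\Pi_r$, and Condition 3 gives $\|E_\ell\|\lesssim1$. For a $d^r\times d^r$ matrix $B$, define

$$\mathcal K(B)=\Big(B-\Pi_rB\Pi_r,\ \ (I-\Pi_{r+1})(B\otimes I_d)\Pi_{r+1}\Big). \tag{4.1}$$

**Lemma 4.2.** *The kernel of $\mathcal K$ is spanned by $E_1,\dots,E_k$. The least nonzero singular value of $\mathcal K$ is $\gtrsim1$.*

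*Proof.* Evaluating on the tensors $v^{\otimes(r+1)}$ that span $\mathcal V_{r+1}$ shows that $\mathcal K(E_\ell)=0$. Now let $\|\mathcal K(B)\|=\delta$. We show that $B$ is within $\lesssim\delta$ of the span of the $E_\ell$. At a cost $\lesssim\delta$, we may assume $B=\Pi_rB\Pi_r$.

Take a unit vector $v\in V_\ell$ and put $u=Bv^{\otimes r}$. The tensor $u\otimes v$ is within $\lesssim\delta$ of a symmetric tensor. Exchanging mode $j$ with the last mode therefore changes it by $\lesssim\delta$. After the exchange, applying $I-vv^\top$ in mode $j$ gives zero. So applying $I-vv^\top$ in any one mode of $u$ gives a tensor of norm $\lesssim\delta$. Summing over the modes,

$$\|Bv^{\otimes r}-\lambda(v)v^{\otimes r}\|\lesssim\delta,\qquad\text{where }\lambda(v)=\langle v^{\otimes r},Bv^{\otimes r}\rangle. \tag{4.2}$$

Next we show that $\lambda$ is nearly constant on the unit sphere of $V_\ell$. This is immediate if $n=1$. Otherwise take orthonormal $v,v'\in V_\ell$. For $|t|\le1$, put $v_t=v+tv'$ and $\lambda_t=\lambda(v_t/\|v_t\|)$. The polynomials

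$$\alpha(t)=\langle v^{\otimes r},Bv_t^{\otimes r}\rangle,\qquad\beta(t)=\langle v'^{\otimes r},Bv_t^{\otimes r}\rangle$$

have degree at most $r$. By (4.2), they are within $\lesssim\delta$ of $\lambda_t$ and $t^r\lambda_t$ respectively. Thus $|t^r\alpha-\beta|\lesssim\delta$ on $[-1,1]$, and all coefficients of $t^r\alpha-\beta$ are $\lesssim\delta$.

Its coefficients in degrees above $r$ are the nonconstant coefficients of $\alpha$. Hence $|\lambda_t-\lambda_0|\lesssim\delta$. This covers any two unit vectors at angle at most $\pi/4$, and four such steps join any pair.

So there is a number $\lambda_\ell$ with $\|(B-\lambda_\ell I)v^{\otimes r}\|\lesssim\delta$ for all unit $v\in V_\ell$. By polarization, $\|(B-\lambda_\ell I)E_\ell\|\lesssim\delta$. Since $B=\sum_\ell BE_\ell$, we conclude that $\|B-\sum_\ell\lambda_\ell E_\ell\|\lesssim\delta$. ∎

The random matrix in Step 3 therefore has the form $\sum_{\ell=0}^k\lambda_\ell E_\ell$, where $E_0=I-\Pi_r$ and $\lambda_0=0$. For $\ell\ge1$ and $\ell'\ne\ell$, the difference $\lambda_\ell-\lambda_{\ell'}$ is a linear functional on the kernel that takes the value $1$ at $E_\ell$. It is thus Gaussian with standard deviation $\gtrsim1$. With probability at least $0.99$, all these differences have magnitude $\gtrsim1$, and the Gaussian matrix has norm $\lesssim1$. The spectral projectors are then the $E_\ell$.

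Reshape $E_\ell$ as a $d\times d^{2r-1}$ matrix, using its first output mode as the row index. Its columns lie in $V_\ell$. Its $n$-th singular value is at least $1$, because $\langle v^{\otimes r},E_\ell v^{\otimes r}\rangle=1$ for unit $v\in V_\ell$. This gives $V_\ell$. Finally, for $m\ge r+1$,

$$(E_\ell\otimes I)\kappa_m=\kappa_{\ell,m},\qquad(E_\ell\otimes I)\tau_m=(I^{\otimes m}\otimes A_\ell)\kappa_{\ell,m+1}. \tag{4.3}$$

## 5 Recovering a Chain from Its High Cumulants

Fix a chain, drop its index, and identify $V$ with $\mathbb R^n$ through an orthonormal basis. Now $D$ is an invertible $n\times n$ matrix. Up to scale, the only linear relation among $w_1,\dots,w_s$ is $\sum\pi_iw_i=0$.

### 5.1 Restoring the low cumulants

We begin with Lemma 2.3. Its proof uses the classical device of removing terms from an exponential polynomial by differentiation.

*Proof of Lemma 2.3.* Let $f=\sum_{i\le n}c_ip_i$, let $f_0$ be its part of degree below $2r$, and put $\delta=\|f\|_{[2r,4r-1]}$. The series

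$$H=G\cdot(f-f_0)=\sum_{i\le n}\pi_i(c_i-f_0)e^{x_i}-\pi_sf_0$$

satisfies $\|H\|_{[0,4r-1]}\lesssim\delta$. Every polynomial on the right has degree below $2r$, and only the $i$-th exponential depends on $x_i$. Therefore

$$e^{-x_i}\partial_i^{2r}H=\pi_i(1+\partial_i)^{2r}(c_i-f_0).$$

The left side has norm $\lesssim\delta$ in degrees below $2r$, and the right side has no other degrees. On polynomials of degree below $2r$, the inverse of $(1+\partial_i)^{2r}$ is $\sum_{j<2r}\binom{-2r}{j}\partial_i^j$, which has norm $\lesssim1$. Hence $\|c_i-f_0\|\lesssim\delta$ for every $i$.

Substituting into the formula for $H$ gives $\|f_0\|\lesssim\delta$. Thus $\|c_i\|\lesssim\delta$. ∎

Let $\mu(\theta)=\nabla\psi(\theta)=\sum_{i\le s}p_iw_i$, so that $\mu(0)=0$. Its degree-$j$ part is given by the chain's cumulant of order $j+1$. Write $\mu=\nu+\chi$, where $\nu$ contains degrees $1,\dots,r-1$ and $\chi$ contains the rest. By (4.3), we know $\chi$ through degree $4r$. We want $\nu$.

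Let $C=\sum\pi_iw_iw_i^\top$. There is a linear map $Q$ with $Q(w_i)=w_iw_i^\top-C$ for all $i$, since the right sides obey the one relation among the $w_i$. Condition 2 gives $\|Q\|\lesssim1$. Differentiating $\mu$ yields

$$\nabla\mu=\sum_ip_iw_iw_i^\top-\mu\mu^\top=C+Q(\mu)-\mu\mu^\top. \tag{5.1}$$

This Riccati equation expresses the familiar fact that the multinomial family has a quadratic variance function. Its use here is that the term $\nu\nu^\top$ has degree at most $2r-2$. In higher degrees the equation is *linear* in the unknowns $(Q,\nu)$:

$$\big[Q(\chi)-\nu\chi^\top-\chi\nu^\top\big]_j=\big[\nabla\chi+\chi\chi^\top\big]_j,\qquad 2r\le j\le4r-1. \tag{5.2}$$

**Lemma 5.1.** *The linear system (5.2) has full column rank and least singular value $\gtrsim1$.*

*Proof.* Take any linear map $\tilde Q$ from vectors to matrices, and any polynomial vector field $\tilde\nu$ with degrees in $\{1,\dots,r-1\}$. In degrees at least $2r$, the left side of (5.2) at $(\tilde Q,\tilde\nu)$ agrees with

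$$\Psi=\tilde Q(\mu)-\tilde\nu\mu^\top-\mu\tilde\nu^\top.$$

Substitute $x=D^\top\theta$, and note that $D^{-1}\mu=(p_i-\pi_i)_{i\le n}$. Put $\nu'=D^{-1}\tilde\nu$ and $Q'_i=D^{-1}\tilde Q(De_i)D^{-\top}$. These changes alter norms by at most $\Lambda^{O(1)}$ in either direction.

The $(a,a')$ entry of $D^{-1}\Psi D^{-\top}$ is $\sum_{i\le n}c_i(p_i-\pi_i)$, where

$$c_i=Q'_i(a,a')-\delta_{ia'}\nu'_a-\delta_{ia}\nu'_{a'}.$$

Each $c_i$ has degree below $r$, and so does $\sum c_i\pi_i$. Lemma 2.3 gives $\|c_i\|\lesssim\|\Psi\|_{[2r,4r-1]}$.

The constant terms of the $c_i$ are the entries of $Q'$. For $a=a'=i$, the nonconstant part of $c_i$ is $-2\nu'_i$. Hence $\|(\tilde Q,\tilde\nu)\|\lesssim\|\Psi\|_{[2r,4r-1]}$. ∎

Solving (5.2) gives $Q$ and $\nu$. It also gives $C$, because $[\nu]_1=C\theta$.

### 5.2 Emissions and transitions

Draw $u\sim N(0,I_n)$, and define a linear map on $\mathbb R\times\mathbb R^n$ by

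$$R_u(t,z)=\big(u\cdot z,\ tCu+Q(z)u\big). \tag{5.3}$$

The definition of $Q$ gives $R_u(1,w_i)=(u\cdot w_i)(1,w_i)$. By Conditions 1 and 2, the vectors $(1,w_i)$ form a basis whose matrix and inverse have norm $\lesssim1$. Also $\|w_i-w_j\|\ge\eta$ for $i\ne j$.

So with probability at least $0.99$, simultaneously for all chains, the eigenvalue gaps of $R_u$ are $\gtrsim1$ and $\|u\|\lesssim1$. Since $(1,0)=\sum_i\pi_i(1,w_i)$, applying the $i$-th spectral projector to $(1,0)$ returns $\pi_i(1,w_i)$. This gives both $\pi_i$ and $w_i$.

It remains to find $P$. By (4.3) we know the polynomials $[A\mu]_j$ for $2r\le j\le4r-1$. We solve for $A$ in

$$A\,[\chi]_j=[A\mu]_j,\qquad2r\le j\le4r-1. \tag{5.4}$$

For any vector $a$, we have $a\cdot\mu=\sum_{i\le n}(D^\top a)_i(p_i-\pi_i)$. Lemma 2.3 with constant $c_i$ therefore shows that (5.4) has least singular value $\gtrsim1$. Row $i$ of $P$ consists of the coordinates of $(1,Aw_i)$ in the basis $\{(1,w_j)\}$.

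## 6 Conclusions

Smoothed factorial HMMs with polynomially many chains can be learned in polynomial time, without ever inferring a hidden state. Beyond that range the obstruction is statistical, and the upper and lower exponents agree up to a constant.

We have not optimized this constant, and high-order cumulants are expensive in practice. Our method also needs the states of each chain to be affinely independent, which leaves the case $s>d+1$ open. The lower bound uses memoryless chains, and it would be interesting to know how much slow switching can help when $d$ is small.

## References

- [ABG+14] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT 2014.
- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.
- [BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS 2019.
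- [BESV24] A. Bhaskara, E. Evert, V. Srinivas, A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. STOC 2024.
- [Car98] J.-F. Cardoso. Multidimensional independent component analysis. ICASSP 1998.
- [CGK+24] P. Chandra, A. Garg, N. Kayal, K. Mittal, T. Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. ITCS 2024.
- [GJ97] Z. Ghahramani, M. Jordan. Factorial hidden Markov models. *Machine Learning* 29, 1997.
- [GKS20] A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS 2020.
- [GVX14] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS* 78, 2012.
- [KJ12] J. Z. Kolter, T. Jaakkola. Approximate inference in additive factorial HMMs with application to energy disaggregation. AISTATS 2012.
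- [MR05] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC 2005.
- [Row00] S. Roweis. One microphone source separation. NIPS 2000.
- [RV17] O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
- [STSS15] Y. C. Subakan, J. Traa, P. Smaragdis, N. Stein. A dictionary learning approach for factorial Gaussian models. arXiv preprint, 2015.
- [VM90] A. Varga, R. Moore. Hidden Markov model decomposition of speech and noise. ICASSP 1990.
- [Wed72] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT* 12, 1972.

## A Derivation of the cumulant formulas

*Proof of Proposition 2.1.* Put $w^+_{\ell i}=\sum_jP_\ell(i,j)w_{\ell j}$. Stationarity gives $\sum_i\pi_{\ell i}w^+_{\ell i}=0$. These vectors thus obey the only linear relation among the $w_{\ell i}$, so $A_\ell$ exists.

By independence,

$$\log\mathbb Ee^{\theta\cdot Y_0}=\theta\cdot b+\tfrac12\theta^\top\Sigma\theta+\sum_\ell\psi_\ell(\theta),$$

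which gives the first formula. Similarly, the gradient of $\log\mathbb Ee^{\theta\cdot Y_0+\theta'\cdot Y_1}$ in $\theta'$, at $\theta'=0$, is

$$b+\sum_{\ell,i}p_{\ell i}\,w^+_{\ell i}=b+\sum_\ell A_\ell\nabla\psi_\ell(\theta).$$

Differentiating $m$ times in $\theta$ gives the second. ∎

## B Conditioning of the smoothed model

Bounds of the following kind appear in [BCMV14, CGK+24, BESV24]. We include a leave-one-out proof because we need the dependence on $r$.

**Lemma B.1.** *In the setting of Theorem 3.1, let $r=2+\lceil4\log k/(c\log d)\rceil$. With probability at least $0.98$, Conditions 1–3 hold with $\eta$ replaced by $(\eta/kd)^{O_c(1)}$.*

*Proof.* For large $d$ we have $r\le d^{c/4}$ and $k^{1/r}\le d^{c/4}$. Consequently

$$(\lfloor d/r\rfloor-s)^r>ks^r.$$

Also $s^r\le d^r\le d^3k^{4/c}$. With probability at least $0.99$, all emission vectors have norm at most $(kd/\eta)^{O(1)}$. This gives Condition 1 after normalization, which does not change $D_\ell$.

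Condition on the perturbations of all the $w_{\ell s}$. The entries of the matrices $D_\ell$ are then independent Gaussians of variance $\eta^2$. Let $W=[D_1^{\otimes r},\dots,D_k^{\otimes r}]$, and fix its column indexed by $(\ell;i_1,\dots,i_r)$.

Choose disjoint coordinate sets $I_1,\dots,I_r$ of size $\lfloor d/r\rfloor$. Let $g_j$ be column $i_j$ of $D_\ell$ restricted to $I_j$. Let $H_j\subseteq\mathbb R^{I_j}$ be the orthogonal complement of the restrictions of the other columns of $D_\ell$.

The space $H_1\otimes\dots\otimes H_r$ is orthogonal to every other column of $D_\ell^{\otimes r}$, and its dimension exceeds $ks^r$. So it contains a unit tensor $z$ orthogonal to every other column of $W$. We can choose $z$ independently of $g_1,\dots,g_r$. The distance from our column to the span of the others is at least $|\langle z,g_1\otimes\dots\otimes g_r\rangle|$.

Contract one mode at a time. For a fixed tensor $z'$, let $u$ be a top left singular vector of its flattening along mode $j$. Then $\|z'(g_j,\cdot)\|\ge|u\cdot g_j|\,\|z'\|/\sqrt d$, and $\Pr[|u\cdot g_j|<t\eta]\le t$. The distance is therefore at least $(t\eta/\sqrt d)^r$, except with probability $rt$.

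Take $t=1/(100rks^r)$ and a union bound over columns. With probability at least $0.99$,

$$\sigma_{\min}(W)\ge(ks^r)^{-1/2}(t\eta/\sqrt d)^r\ge(\eta/kd)^{O_c(r)}.$$

Condition 2 follows from $\sigma_{\min}(D_\ell)^r\ge\sigma_{\min}(W)$. For Condition 3, write $t_\ell=D_\ell^{\otimes r}y_\ell$ and use $\|t_\ell\|\le\|D_\ell\|^r\|y_\ell\|$. ∎

## C Estimating the cumulants

**Lemma C.1.** *Let $\delta\le1/2$. With probability at least $0.98$, Step 1 can be carried out to error $\delta$. The time and trajectory length are $\Lambda^{O(1)}\delta^{-2}\log(1/\delta)$ in model (1.1). For the cumulants of $Z$ in model (3.1), they are $(\Lambda/\delta)^{O(1)}$.*

*Proof.* Take $N$ pairs $(Y_t,Y_{t+1})$, each preceded by a gap of $O(\eta^{-1}\log(kN))$ steps. By the mixing assumption, they are within total variation $0.01$ of $N$ independent stationary pairs.

A cumulant of order $m\le4r+2$ is a combination of products of moments of total order $m$, with total coefficient weight $r^{O(r)}$. A moment of order $j=O(r)$ is at most $(rkd/\eta)^{O(j)}$ in magnitude. It therefore suffices to estimate all moments to error $\delta'=\delta\Lambda^{-O(1)}$. In model (1.1), Chebyshev's inequality and a union bound show that $N=\Lambda^{O(1)}\delta^{-2}$ is enough.

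In model (3.1), write $Y=(Y_0,Y_1)$ and $Z=(Z_0,Z_1)$. The Gumbel distribution function gives, for $\theta\ge0$,

$$\Pr\big[Y(j)\le-\log\theta_j\text{ for all }j\big]=\mathbb Ee^{-\theta\cdot Z}. \tag{C.1}$$

We have the identity $m!\,z_1\cdots z_m=\sum_{S\subseteq[m]}(-1)^{m-|S|}(\sum_{i\in S}z_i)^m$. So it suffices to estimate $\mathbb EX^m$, where $X$ is a sum of at most $m$ coordinates of $Z$, with repetition allowed.

Here $0\le X\le M$ with $M=m(k+1)/\eta$. Put $y=1-e^{-X/(4M)}\in[0,1/4]$, so that

$$X^m=(4M)^m(-\log(1-y))^m.$$

By Cauchy's estimate on $|y|=1/2$, the coefficient of $y^j$ on the right is at most $(4M)^m2^j$. Truncating at degree $J$ costs at most $(4M)^m2^{-J}$. The truncation is a combination of the functions $e^{-jX/(4M)}$, $j\le J$, with total weight at most $(4M)^m4^{J+1}$.

By (C.1), the expectations of these functions are probabilities of observable events. Take $J=O(\log(\Lambda/\delta'))$ and estimate them by frequencies, with $N=(\Lambda/\delta)^{O(1)}$. ∎

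## D Proofs of Theorems 3.1, 3.2 and 3.3

Suppose Step 1 has error $\delta$, and the two events of probability $0.99$ in Sections 4.2 and 5.2 hold. Every exact quantity in the algorithm has norm $\lesssim1$. We check that each operation multiplies the error by at most $\Lambda^{O(1)}$, provided $\delta\le\Lambda^{-C}$ for a large constant $C$. Facts F.1–F.3 are stated in Appendix F.

- The projectors $\Pi_r,\Pi_{r+1}$ are stable by Lemma 4.1 and Fact F.1. So is the map $\mathcal K$, which is quadratic in them.
- The projector onto $\ker\mathcal K$ is stable by Lemma 4.2 and Fact F.1.
- The $E_\ell$ are stable by Fact F.3. We group the computed eigenvalues using the lower bound $\Lambda^{-O(1)}$ on the true gaps, and discard the group at zero.
- Each $V_\ell$ is stable by Fact F.1. The computed orthonormal basis is thus close to an orthonormal basis of $V_\ell$, which we take as the basis in Section 5. The tensors (4.3) are then stable in these coordinates.
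- The solutions of (5.2) and (5.4) are stable by Lemmas 5.1 and 2.3 and Fact F.2.
- The spectral projectors of (5.3) are stable by Fact F.3.

The remaining operations are products, division by $\pi_i\ge\eta$, and expansion in the well-conditioned basis $\{(1,w_j)\}$.

There are constantly many stages, so the final error is $\lesssim\delta$. All matrices have size $\Lambda^{O(1)}$. Choose $\delta=\varepsilon\Lambda^{-C}$ and apply Lemma C.1. The total failure probability is at most $0.04$, which proves Theorems 3.2 and 3.3. Theorem 3.1 follows from Theorem 3.2 and Lemma B.1. ∎

## E Proof of Theorem 3.4

We hide a few chains and reveal all the others. The revealed chains act like a large Gaussian noise, which leaves only the low moments of the hidden chains visible. A counting argument, of the kind used for mixtures in [RV17], then finishes the proof. The observations are independent, and we may assume $b=0$.

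Hide the first $k_0=\lceil k^{1/4}\rceil$ chains. From the others, form $J=\lceil k^{0.1}\rceil$ disjoint groups of size $k_1=\lceil k^{0.8}\rceil$. Let $f_j$ be the density of the output of group $j$ plus $N(0,\sigma^2I/J)$ noise, given its emission vectors. Put $\omega^2=k_1+\sigma^2/J$, and let $\gamma$ be the density of $N(0,\omega^2I)$.

**Lemma E.1.** *With probability $1-o(1)$ over the revealed vectors, every difference $\Delta$ of two probability measures satisfies*

$$\|\Delta*f_1*\dots*f_J\|_1\le2\|\Delta*\gamma\|_1+2^{1-J}.$$

*Proof.* Take independent uniform sign vectors $a,a'\in\{\pm1\}^{k_1}$ and put $\rho=a\cdot a'/\omega^2$. Consider two outputs of a group with these signs and independent noise. Averaged over the emission vectors, their coordinates form $d$ independent Gaussian pairs, each with variances $\omega^2$ and correlation $\rho$.

Evaluate the density of such a pair at $(y,y)$, divide by the $N(0,\omega^2)$ density at $y$, and integrate over $y$. The result is $1/(1-\rho)$. Hence

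$$1+\mathbb E\,\chi^2(f_j\|\gamma)=\mathbb E(1-\rho)^{-d}.$$

For $\rho\le1/2$ the integrand is at most $e^{2d|\rho|}$, whose expectation is $1+O(d/\sqrt{k_1})$. The event $\rho>1/2$ has probability at most $e^{-k_1/8}$. On that event the integrand is at most $(1+k/\sigma^2)^d\le e^{k^{0.6}}$.

Thus $\mathbb E\chi^2(f_j\|\gamma)=O(k^{-0.39})$. Put $e_j=f_j-\gamma$, so that $\|e_j\|_1^2\le\chi^2(f_j\|\gamma)$. By Markov's inequality and a union bound, all $\|e_j\|_1\le1/2$ with probability $1-o(1)$. The claim follows by convolving $\Delta$ with the identity

$$f_1*\dots*f_J=\sum_{j=1}^Je_1*\dots*e_{j-1}*\gamma*f_{j+1}*\dots*f_J+e_1*\dots*e_J.\qquad∎$$

Fix revealed vectors for which the lemma holds. Except with probability $k_0e^{-d/2}=o(1)$, all hidden vectors have norm at most $2\sqrt d$. We restrict attention to such tuples. The hidden output $X=\sum_{\ell\le k_0}\pm v_\ell$ then satisfies $\|X\|/\omega\le k^{-0.1}$ for large $k$.

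Let $q=\lfloor\log k/(5\log d)\rfloor$, so that $q\ge20$ and $d^q\le k^{1/5}$. Partition the hidden tuples into classes by rounding every entry of $\mathbb E(X/\omega)^{\otimes j}$, for $j\le q$, to a multiple of $k^{-q}$. The number of classes is at most

$$(3k^q)^{2d^q}=\exp\big(O(k^{1/5}\log^2k)\big)=e^{o(k_0)}.$$

Let $X,X'$ come from tuples in the same class, and let $\Delta$ be the difference of their laws. By Cauchy–Schwarz,

$$\|\Delta*\gamma\|_1^2\le\int\frac{(\Delta*\gamma)^2}{\gamma}=\iint e^{x\cdot x'/\omega^2}d\Delta(x)\,d\Delta(x')=\sum_{j\ge1}\frac{\|\mathbb E(X/\omega)^{\otimes j}-\mathbb E(X'/\omega)^{\otimes j}\|^2}{j!}.$$

The terms with $j\le q$ contribute at most $2d^qk^{-2q}$, and the others contribute $O(k^{-q/5})$. Chains outside the groups add independent noise, which cannot increase the distance. By Lemma E.1, the two laws of one observation differ by $O(k^{-q/10})$ in total variation.

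The estimator sees at most $k^{q/20}$ observations. Replacing the data by data generated from a fixed representative of the true class therefore changes its success probability by $o(1)$.

Now fix one class and run the estimator on data from its representative. Draw a fresh hidden tuple independently. A Gaussian vector falls in a given ball of radius $0.1\sqrt d$ with probability at most $(0.01e^{0.99})^{d/2}\le e^{-1.8d}$. Since $d\ge\log k$, it falls near one of the $2k$ signed output vectors with probability at most $1/2$. All $k_0$ hidden vectors do so with probability at most $2^{-k_0}$.

Summing over classes bounds the success probability by $e^{o(k_0)}2^{-k_0}+o(1)=o(1)$. ∎

## F Perturbation facts

Norms of matrices in this appendix are operator norms, and a hat denotes an estimate with error at most $\delta$.

**Fact F.1 ([Wed72]).** *Let $M$ have rank $q$ and least nonzero singular value at least $\gamma\ge4\delta$. The projectors onto the top $q$ left and right singular subspaces of $\hat M$ are within $O(\delta/\gamma)$ of those of $M$.*

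**Fact F.2.** *Let $Mx=y$, where $M$ has full column rank and least singular value at least $\gamma\ge2\delta$. Then $\|\hat M^+\hat y-x\|\le2\delta(1+\|x\|)/\gamma$.*

This follows from $\hat M^+\hat y-x=\hat M^+(\hat y-\hat Mx)$.

**Fact F.3.** *Let $B=\sum_i\lambda_iE_i$ be a spectral decomposition with eigenvalues at least $\gamma$ apart, and let $\sum_i\|E_i\|\le\Gamma$. If $\delta\le\gamma/(8\Gamma)$, every eigenvalue of $\hat B$ is within $\Gamma\delta$ of some $\lambda_i$. The spectral projector of the group near $\lambda_i$ is within $O(\Gamma^2\delta/\gamma)$ of $E_i$.*

Indeed, $\|(zI-B)^{-1}\|\le\Gamma/\min_i|z-\lambda_i|$, which gives the first claim. The second follows by integrating the difference of the two resolvents around the circle $|z-\lambda_i|=\gamma/2$.
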